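\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fqm}{\mathbb{F}_{q^m}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\wtsr}{\mathrm{wt}_{SR,\ell}}
\newcommand{\Ksr}{\mathcal{K}_{SR,\ell}}
\newcommand{\VolB}{\mathrm{Vol}_{\mathcal{B}_{\ell}}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Col}{Col}

\title{Uniform Bounds on the Covering Density\\ of Sum-Rank Metric Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

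\begin{abstract}
We consider the sum-rank metric on $\ell$ blocks of size $m\times\eta$ over $\Fq$ and ask by what factor the smallest code of covering radius $\rho$, linear or not, can exceed the sphere covering bound. We prove that this factor is $O(\rho\log 2\rho)$, with an absolute constant, for every field, block size, number of blocks and radius. If $\rho\leq(1-\varepsilon)\ell\max\{m,\eta\}$, it is also $O(\varepsilon^{-1}\ell\log^2 2\rho)$. Examples at the largest nontrivial radius show that, in the worst case, both bounds are optimal up to their logarithmic factors.
\end{abstract}

\section{Introduction}
The sum-rank metric contains the Hamming metric and the rank metric as special cases. It is used in multishot network coding~\cite{nobrega}, space-time coding and distributed storage; see the survey~\cite{survey}.

The covering problem asks for the least number $\Ksr(\Fqm^n,\rho)$ of balls of radius $\rho$ that cover the space, where $n=\ell\eta$. It is classical for the Hamming metric~\cite{cohen} and was treated for the rank metric by Gadouleau and Yan~\cite{GY08,GY09}. Ott, Liu and Wachter-Zeh~\cite{OLW} began its study for the sum-rank metric. They gave the sphere covering lower bound $q^{mn}/\VolB(\rho)$, where $\VolB(\rho)$ is the volume of a ball, and the upper bound
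\begin{equation}\label{eq:OLW}
\Ksr(\Fqm^n,\rho)\leq q^{(m-\lfloor\rho/\ell\rfloor)(n-\rho)},
\end{equation}
whose proof requires a suitable \emph{maximum sum-rank distance} (MSRD) code. Further upper bounds were derived from Hamming metric codes in~\cite{chen,liuchen}, and linear codes were studied geometrically in~\cite{BBB}. The upper bounds of~\cite{OLW,chen,liuchen} can exceed the sphere covering bound by a factor exponential in $\rho\eta$. The theorem of Stein and Lov\'asz~\cite{stein,lovasz} reduces this factor, called the \emph{density}, to $1+\ln\VolB(\rho)$. This is the best bound on the density for general parameters that we know of. Even for a fixed radius, it grows with each of $q$, $m$, $\eta$ and $\ell$. For the binary Hamming metric with fixed radius and length tending to infinity, Krivelevich, Sudakov and Vu~\cite{KSV} obtained density $O(\rho\log2\rho)$, and the limit is now known to be $1$; see~\cite{miaoliu} and the references there.

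In this work we show that, for all parameters, the least density is at most an absolute constant times
\[
\min\Big\{\rho\ln(2\rho),\ \frac{\nu}{\nu-\lfloor\rho/\ell\rfloor}\,\ell\ln^2(2\rho)\Big\},\qquad \nu=\max\{m,\eta\}.
\]
The first term determines $\Ksr(\Fqm^n,\rho)$ up to a factor that depends on the radius alone, and no such factor can be smaller than $\rho+1$. The second term is the stronger one for large blocks. For instance, for square blocks and $\rho=\ell m/2$ it gives $O(\ell\log^2(\ell m))$, whereas the Stein--Lov\'asz bound has order $\ell m^2\log q$. Our codes are obtained probabilistically and are in general nonlinear. No MSRD codes are needed.

Section~\ref{sec:pre} fixes the notation and recalls the greedy covering argument. Section~\ref{sec:density} states the problem and reduces the number and the size of the blocks. Section~\ref{sec:bounds} contains the lower bound and the main result, Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} lists what remains open.

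\section{Preliminaries}\label{sec:pre}
Throughout, $q$ is a prime power, $n=\ell\eta$, $\mu\coloneqq\min\{m,\eta\}$ and $\nu\coloneqq\max\{m,\eta\}$. After choosing a basis of $\Fqm$ over $\Fq$, we regard $\x\in\Fqm^n$ as a tuple of $\ell$ \emph{blocks} $\x_i\in\Fq^{m\times\eta}$. We write $[s]\coloneqq\{1,\ldots,s\}$. All constants implied by $O(\cdot)$ are absolute.

\subsection{Sum-Rank Metric}
\begin{definition}
The \emph{sum-rank weight} of an $\ell$-tuple of matrices is $\wtsr(\x)\coloneqq\sum_i\rk(\x_i)$. The distance of two tuples is the weight of their difference. We denote by $\VolB(\rho)$ the number of $\x\in\Fqm^n$ of weight at most $\rho$.
\end{definition}

Let $\gamma_q\coloneqq\prod_{i\geq1}(1-q^{-i})^{-1}<4$. We use three standard facts.
\begin{itemize}
\item[(F1)] The number of $t$-dimensional subspaces of $\Fq^f$ lies between $q^{t(f-t)}$ and $\gamma_q q^{t(f-t)}$. Each has $q^{t(f-t)}$ complements.
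\item[(F2)] For $0\leq t\leq\min\{f,g\}$, a uniformly random $f\times g$ matrix has rank $t$ with probability between $\frac14q^{-(f-t)(g-t)}$ and $4q^{-(f-t)(g-t)}$.
\item[(F3)] A uniformly random subspace of codimension $t$ meets a given subspace of dimension at most $t$ trivially with probability at least $1/\gamma_q\geq\max\{1/4,\,1-q^{-1/4}\}$.
\end{itemize}
The last inequality is clear for $q=2$. For $q\geq3$ it follows from $1/\gamma_q\geq1-1/(q-1)$.

\subsection{Covering Property}
\begin{definition}
A code $\Code\subset\Fqm^n$ \emph{covers} $\x$ if some codeword has distance at most $\rho$ from $\x$. The least cardinality of a code that covers every vector is $\Ksr(\Fqm^n,\rho)$.
\end{definition}

We always assume $0<\rho<\mu\ell$ and abbreviate
\[
r\coloneqq\lfloor\rho/\ell\rfloor<\mu,\qquad V\coloneqq\VolB(\rho),\qquad \beta\coloneqq V/q^{mn},\qquad\lambda\coloneqq\ln(2\rho).
\]
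The following lemma is the usual probabilistic form of the Stein--Lov\'asz theorem~\cite{stein,lovasz}, with multiplicities.

\begin{lemma}\label{lem:greedy}
Suppose that a random object hits each element of a finite set $\mathcal T$ with probability at least $\delta>0$, and let $H\coloneqq\max\{0,\ln(\delta|\mathcal T|)\}$. For every integer $T\geq1$ there is a list of at most $4(T+H)/\delta$ objects, with repetitions allowed, that hits each element at least $T$ times.
\end{lemma}
\begin{proof}
Take $N=\lceil2(T+H)/\delta\rceil$ independent objects. The number $\xi$ of those hitting a given element satisfies
\[
\Pr[\xi<T]\leq2^T\,\mathbb E[2^{-\xi}]\leq2^T(1-\delta/2)^N\leq e^{-H}.
\]
So for some choice at most $1/\delta$ elements are hit fewer than $T$ times. For each of them append $T$ copies of an object that hits it.
\end{proof}

\section{Covering Density of Sum-Rank Metric Codes}\label{sec:density}
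The least density of a covering is $\Theta_\ell\coloneqq\beta\,\Ksr(\Fqm^n,\rho)$, where we suppress $q,m,\eta,\rho$ in the notation. The sphere covering bound~\cite[Theorem 3]{OLW} says that $\Theta_\ell\geq1$.

\begin{problem}
Determine how large $\Theta_\ell$ can be in terms of the radius and of the number of blocks.
\end{problem}

For the Hamming metric, a recursion on the length was given in~\cite{KSV}. The same argument applies to the number of blocks.

\begin{lemma}\label{lem:KSV}
Let $\ell>8\rho^2$ and $\ell_2\coloneqq\lceil\ell/(4\rho)\rceil$. Then $\Theta_\ell\leq2\rho\ln(8\rho)+4+\Theta_{\ell_2}/2$.
\end{lemma}
\begin{proof}
Note that $2\rho\leq\ell_2<\ell$. Write $\Fqm^n=\mathcal X_1\times\mathcal X_2$, where the factors have $\ell_1=\ell-\ell_2$ and $\ell_2$ blocks. Let $V_1,V_2$ be the volumes of their balls of radius $\rho$. A vector of weight at most $\rho$ vanishes outside some $\rho$ block positions. A random set of $\ell_1$ positions contains these with probability at least $1-\rho\ell_2/\ell\geq1/2$. A random set of $\ell_2$ positions does so with probability at least $((\ell_2-\rho)/\ell)^\rho\geq(8\rho)^{-\rho}$. Hence $V\leq2V_1$ and $V\leq(8\rho)^\rho V_2$.

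Put $\xi=\ln2+\rho\ln(8\rho)$. Choosing $\lceil\xi|\mathcal X_1|/V_1\rceil$ random centers, we find $\Code_1\subset\mathcal X_1$ whose set $\mathcal N$ of uncovered vectors has size at most $e^{-\xi}|\mathcal X_1|$. Let $\Code_2$ be an optimal covering of $\mathcal X_2$. Then $(\Code_1\times\mathcal X_2)\cup(\mathcal N\times\Code_2)$ covers $\Fqm^n$ with density at most $2(\xi+1)+e^{-\xi}(8\rho)^\rho\Theta_{\ell_2}$.
\end{proof}

Transposing all blocks is an isometry. \emph{In the rest of this section and in Lemmas~\ref{lem:select} and~\ref{lem:degenerate} we therefore assume $\eta\leq m$ and $\ell\leq8\rho^2$.} Let $k$ be the least integer with $q^k\geq(16\rho)^{12}$. Then
\begin{equation}\label{eq:k}
\ell\leq q^k/32,\qquad k=O(\lambda),\qquad\text{and}\qquad k\ln q=O(\lambda)\ \text{ if }k\geq2.
\end{equation}
We reduce each block to a corner whose side lengths are close to $r$. Define
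\[
(a,b,d)\coloneqq\begin{cases}(r+1,\ r+1,\ r)&\text{if }k=1,\\
(\min\{m,r+2k\},\ \min\{\eta,r+2k\},\ \max\{0,r-2k\})&\text{if }k\geq2.\end{cases}
\]
Thus $d\leq r<b\leq a$ and $a-d\leq4k$. Moreover, $b<\eta$ implies $b\geq r+k$, and $d\geq1$ implies $k\leq r$. A weight is called \emph{admissible} if it equals $\rho$, or if it is less than $\rho$ and $\eta<r+k$. When $b<\eta$ or $k=1$, only $\rho$ is admissible.

\begin{definition}
Let $a\leq h\leq m$. The \emph{$h$-core} of $\x$ is the tuple of the upper left $h\times b$ submatrices of its blocks. The submatrices below them, placed side by side, form the \emph{lower part}, of size $(m-h)\times\ell b$. The submatrices to their right, stacked, form the \emph{right part}, of size $\ell h\times(\eta-b)$. In a block of the $a$-core, the first $d$ rows are the \emph{head} and the other $a-d$ rows are the \emph{tail}.
\end{definition}

\begin{definition}
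Let $Z$ be an $h$-core, let $L\subset\Fq^{(m-h)\times\ell b}$ be a subspace of codimension $\rho(m-h)$, and let $L'\subset\Fq^{\ell h}$ be a subspace of codimension $\rho$. The \emph{packet} $\mathcal P(Z,L,L')$ consists of all vectors with $h$-core $Z$, with lower part in $L$, and with all columns of the right part in $L'$.
\end{definition}

Every packet has cardinality
\[
D_h\coloneqq q^{mn-\ell hb-\rho(m-h+\eta-b)}.
\]
A \emph{support} is a space $W=W_1\oplus\dots\oplus W_\ell$ of dimension $\rho$ with $W_i\subset\Fq^b$. We say that $L$ \emph{fits} $W$ if $L$ is a complement of the space of matrices whose rows lie in $W$. This is automatic for $m=h$. For $m>h$, identify the columns of a lower part with elements of $\F_{q^{m-h}}$. The matrices with rows in $W$ then form an $\F_{q^{m-h}}$-subspace of dimension $\rho$. By a \emph{random} $L$ we mean a uniformly random $\F_{q^{m-h}}$-subspace of codimension $\rho$. By (F3),
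\begin{equation}\label{eq:fit}
\Pr[L\text{ fits }W]\geq\max\{1/4,\ 1-q^{-(m-h)/4}\}.
\end{equation}
For an $h$-core $E$, let $\Row(E)\subset\Fq^{\ell b}$ and $\Col(E)\subset\Fq^{\ell h}$ be the direct sums of the row spaces and of the column spaces of its blocks.

\begin{lemma}\label{lem:lift}
Let $X$ be an $h$-core and $E=X-Z$. Suppose that $L$ fits a support $W\supset\Row(E)$, and that $b=\eta$ or $L'+\Col(E)=\Fq^{\ell h}$. Then $\mathcal P(Z,L,L')$ covers every vector with $h$-core $X$.
\end{lemma}
\begin{proof}
Given such a vector, choose the lower part of the codeword so that the lower part of the difference has its rows in $W$. If $b=\eta$, block $i$ of the difference has rank at most $\dim W_i$, and we are done.

Otherwise $\dim\Col(E)\geq\rho$, so $W=\Row(E)$. Choose the right part of the codeword so that the right part of the difference has its columns in $\Col(E)$. The lower right entries of the codeword are unrestricted. We can therefore make block $i$ of the difference equal to
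\[
\begin{pmatrix}E_i&E_iB_i\\A_iE_i&A_iE_iB_i\end{pmatrix}
\]
for suitable matrices $A_i,B_i$. This block has rank $\rk(E_i)$.
\end{proof}

The next lemma shows that the reduction loses only a constant factor in volume. Call $\x$ \emph{typical} if its weight is admissible, each block has the same rank as its upper left $a\times b$ submatrix, and each head has rank $d$.

\begin{lemma}\label{lem:typical}
There are at least $V/2$ typical vectors. If a set $\mathcal S$ contains the $h$-cores of at least $\varepsilon V$ typical vectors, then a uniformly random $h$-core lies in $\mathcal S$ with probability at least $\varepsilon\beta D_h$.
\end{lemma}
\begin{proof}
Let $N_t$ be the number of $m\times\eta$ matrices of rank $t$. For $0\leq t<\eta$,
\[
R_t\coloneqq\frac{N_{t+1}}{N_t}=\frac{(q^m-q^t)(q^\eta-q^t)}{q^t(q^{t+1}-1)}\geq\tfrac14q^{2(\eta-t)-1},
\]
and $R_{t-1}\geq q^2R_t$ for $t\geq1$. Choose $\x$ uniformly among the vectors of weight at most $\rho$, and let $t_i=\rk(\x_i)$. A rank profile $(t_1,\ldots,t_\ell)$ with sum at most $\rho$ has probability $\prod_iN_{t_i}/V$.

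Fix $i\neq j$. On the profiles with $t_i-t_j>k$, the injection $(t_i,t_j)\mapsto(t_i-1,t_j+1)$ multiplies the probability by $R_{t_j}/R_{t_i-1}\geq q^{2k}$. So this event has probability at most $q^{-2k}$. Likewise, the injection $t_i\mapsto t_i+1$ shows that the event ``$\wtsr(\x)<\rho$ and $t_i\leq\eta-k$'' has probability at most $4q^{-k}$.

Suppose that none of these events occurs. Since $\min_i t_i\leq r$, all $t_i\leq r+k$. If the weight is $\rho$, then $\max_it_i\geq r$, so all $t_i\geq r-k$. If the weight is smaller, then all $t_i>\eta-k>r-k$, and in particular $\eta<r+k$. In both cases the weight is admissible and $|t_i-r|\leq k$. For $k=1$ the weight is $\rho$ and the $t_i$ differ by at most one, so $t_i\in\{r,r+1\}$.

Condition on such a profile. A block of rank $t$ is distributed as $PP'$, where $P\in\Fq^{m\times t}$ and $P'\in\Fq^{t\times\eta}$ are uniformly random of full rank. By a union bound over one-dimensional subspaces:
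\begin{itemize}
\item the first $a$ rows of $P$ have rank less than $t$ with probability at most $q^{t-a}/(q-1)$, and never if $a=m$;
\item the first $b$ columns of $P'$ have rank less than $t$ with probability at most $q^{t-b}/(q-1)$, and never if $b=\eta$;
\item the first $d$ rows of $P$ are dependent with probability at most $q^{d-t}/(q-1)$, and never if $d=0$.
\end{itemize}
By the choice of $a,b,d$, each of the three events has probability at most $2q^{-k}$. If none occurs in any block, then $\x$ is typical. The total probability of failure is at most $\ell^2q^{-2k}+10\ell q^{-k}<1/2$.

An $h\times b$ matrix of rank $t$ has exactly $q^{t(m-h+\eta-b)}$ extensions to an $m\times\eta$ matrix of rank $t$. Hence $|\mathcal S|\geq\varepsilon Vq^{-\rho(m-h+\eta-b)}$. Dividing by $q^{\ell hb}$ gives the second claim.
\end{proof}

\section{Bounds on the Covering Density}\label{sec:bounds}
\subsection{Lower Bounds}
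We first show that the density can be as large as the number of blocks. The code in the following proof is an instance of the rank metric construction of~\cite{GY08}, placed in one block. The case $\eta=1$ is classical~\cite{cohen}.

\begin{theorem}\label{thm:lower}
Let $n\geq2$, $m\geq2\eta-1$ and $\rho=n-1$. Then $\Ksr(\Fqm^n,\rho)=q^{m-\eta+1}$. For fixed $q,\eta,\ell$ it follows that
\[
\lim_{m\to\infty}\Theta_\ell=\ell\,(1+q^{-1}+\dots+q^{1-\eta})\geq\ell.
\]
\end{theorem}
\begin{proof}
Let $|\Code|<q^{m-\eta+1}$. Choose the columns of each block $\x_i$ one at a time, keeping the columns of its difference to every codeword independent. At each step a codeword excludes at most $q^{\eta-1}$ of the $q^m$ choices, so the process can be completed. The resulting vector has distance $n$ from $\Code$.

Conversely, embed $\Fq^\eta$ linearly in $\F_{q^{m-\eta+1}}$. For each element $\omega$ of this field take one codeword. Its first block has $\eta-1$ zero rows, followed by the matrix of $u\mapsto\omega u$, and its other blocks are zero. For any $\x$, some $u\neq0$ is annihilated by the first $\eta-1$ rows of $\x_1$. For a suitable $\omega$, the first block of the difference annihilates $u$, so $\x$ is covered.

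The limit follows from $\beta=1-\prod_{i=0}^{\eta-1}(1-q^{i-m})^\ell$.
\end{proof}

\subsection{Upper Bounds}
The rank metric codes in~\cite{GY08} and~\cite[Proposition 3]{GY09} vanish on their first rows. It is then enough to approximate a matrix on the kernel of its first rows. We apply this idea to the heads. In addition, the codewords must exploit the many ways of distributing the radius among the blocks. This leads to the following auxiliary covering problem, in which $\bar\rho\coloneqq\rho-\ell d$.

\begin{definition}
Let $0\leq z\leq r$ and $f=b-d+z$. A \emph{$z$-system} is a tuple $(U_i,Y_i)_{i\in[\ell]}$ of subspaces $U_i\subset\Fq^f$ of dimension $b-d$ and linear maps $Y_i:U_i\to\Fq^{a-d}$. A \emph{test} $(M,L')$ consists of matrices $M_1,\ldots,M_\ell\in\Fq^{(a-d)\times f}$ and a subspace $L'\subset\Fq^{\ell(a-d)}$ of codimension $\bar\rho$. With $F_i\coloneqq Y_i-M_i|_{U_i}$, the test \emph{hits} the system if
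\[
\ell d+\textstyle\sum_i\rk(F_i)\ \text{ is admissible}\qquad\text{and}\qquad L'\cap\bigoplus_i\im F_i=\{0\}.
\]
\end{definition}

Let $\sigma$ be the probability that $\ell d+\sum_i\rk(F_i)$ is admissible when the $F_i$ are independent uniformly random $(a-d)\times(b-d)$ matrices. If a head has rank $d$, the rank of its core block is $d$ plus the rank of the tail on the kernel of the head. So a uniformly random $a$-core is the core of a typical vector with probability at most $\sigma$, and Lemma~\ref{lem:typical} gives
\begin{equation}\label{eq:sigma}
D_a/\sigma\leq2/\beta.
\end{equation}
Let $S_z$ be the number of $z$-systems. By (F1), each $U_i$ can be chosen in at most $q^{3z(b-d)}\leq q^{12kz}$ ways. A tuple $(F_i)$ of weight at most $\bar\rho$ is a sum of $\bar\rho$ tuples of weight at most one. There are thus at most $(\ell q^{8k})^{\bar\rho}\leq q^{9k\bar\rho}$ such tuples, and
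\begin{equation}\label{eq:systems}
\sigma S_z\leq q^{12k(\bar\rho+\ell z)}.
\end{equation}

For large fields, the logarithm of this bound contains an unwanted factor $\ln q$. To remove it we divide $\Fq$ into few cells and place maximum distance separable codes on products of cells. This way of changing the alphabet is known for the Hamming metric~\cite{blokhuis,cohen}. Here the cells must also be compatible with linear forms.

\begin{lemma}\label{lem:cells}
Let $B>\ell$ be an integer and $q\geq4B^3$. There are a set $A\subset\Fq$ with $|A|\geq B$, an integer $s$ with $B\leq s\leq4B^2$, and a surjection $\chi:\Fq\to[s]$ with the following properties.
\begin{itemize}
\item[(i)] For all $\alpha\in[s]^\ell$ and $0\leq j<\ell$, some subset of $\prod_i\chi^{-1}(\alpha_i)$ of size at most $3(q/s)^{\ell-j}$ projects onto the product of any $\ell-j$ of the factors.
\item[(ii)] For all $v_1,\ldots,v_N\in A^f$, the sequence $(\chi(v_\tau\cdot u))_{\tau\in[N]}$ takes at most $(16NfB^4)^f$ values as $u$ runs over $\Fq^f$.
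\end{itemize}
\end{lemma}
\begin{proof}
Let $q=p^c$ with $p$ prime, and let $\Tr$ be the trace onto $\F_p$. We define $\chi$ up to a relabelling of its values.

Suppose that $p<4B^2$. Let $s=p^g$ be the least power of $p$ with $s\geq B$. Then $s<4B^2$ and $q/s>B$. Write $\Fq=\F_p(\omega)$, let $A$ be the $\F_p$-span of $1,\omega,\ldots,\omega^{g-1}$, and put $\chi(x)=(\Tr(\omega^ix))_{0\leq i<g}$. Every cell has $q/s$ elements. Identifying the cells with $\F_{q/s}$, an $[\ell,\ell-j]$ Reed--Solomon code gives (i). The sequence in (ii) is determined by the values $\Tr(\omega^iu_l)$ with $0\leq i\leq2g-2$ and $l\in[f]$. This leaves at most $s^{2f}$ possibilities.

Suppose that $p\geq4B^2$. By Bertrand's postulate there is a prime $p'$ with $p/(4B)<p'\leq p/(2B)$. Represent $\F_p$ by $\{0,\ldots,p-1\}$ and put
\[
A=\{0,\ldots,B-1\},\qquad\chi(x)=\lfloor\Tr(x)/p'\rfloor,\qquad s=\lceil p/p'\rceil\in[2B,4B].
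\]
Every cell has at most $p'q/p\leq(1+1/B)q/s$ elements, so it is an image of the set $\F_{p'}\times\F_p^{c-1}$. Since $p,p'>\ell$, the image of a product of $[\ell,\ell-j]$ Reed--Solomon codes over these $c$ fields gives (i).

For (ii), regard $\theta=(\Tr(u_l))_l$ and $v_\tau$ as integer vectors. The integer $v_\tau\cdot\theta$ lies in $[0,fBp)$ and is congruent to $\Tr(v_\tau\cdot u)$ modulo $p$. So $\chi(v_\tau\cdot u)$ is determined by comparing $v_\tau\cdot\theta$ with the numbers $ip+i'p'-\frac12$, where $0\leq i<fB$ and $0\leq i'<s$. These comparisons define at most $4NfB^2$ hyperplanes in $\mathbb R^f$, which form at most $(4NfB^2+1)^f$ regions.
\end{proof}

\begin{lemma}\label{lem:select}
For all integers $0\leq z\leq r$ and $T\geq1$ there is a list of $O\big(T+(\bar\rho+\ell z)\lambda\big)/\sigma$ tests that hits every $z$-system at least $T$ times.
\end{lemma}
\begin{proof}
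Let $k\geq2$. By (F3), a uniformly random test hits a given system with probability at least $\sigma/4$. The claim follows from Lemma~\ref{lem:greedy}, \eqref{eq:systems} and~\eqref{eq:k}.

Let $k=1$ and write $j=\bar\rho$. Then $a-d=b-d=1$, $f=z+1$, $0\leq j<\ell$ and $\sigma\leq\binom\ell jq^{j-\ell}$. Put $N=4\ell f\leq4(\rho+\ell)\leq36\rho^2$. Apply Lemma~\ref{lem:cells} with $B=2^{14}\rho^4\geq4N^2$, which is allowed because $q\geq(16\rho)^{12}\geq4B^3$.

There are $v_1,\ldots,v_N\in A^f$ any $2f$ of which span $\Fq^f$. Indeed, choose them independently and uniformly. A proper subspace contains at most a fraction $1/B$ of $A^f$. If $2f$ given vectors do not span, at least $f+1$ of them lie in the proper subspace spanned by their predecessors. The probability of failure is therefore at most $N^{2f}2^{2f}B^{-f-1}<1$. For $f=1$ we simply take all $v_\tau=1$.

Let $\iota(y)=1/y$ for $y\neq0$ and $\iota(0)=0$. For each system fix generators $u_i$ of the lines $U_i$, and put $u_i'=\iota(Y_i(u_i))\,u_i$. The \emph{pattern} of the system records, for all $i$ and $\tau$, whether $v_\tau\cdot u_i=0$, together with the value $\chi(v_\tau\cdot u_i')$. For each $i$, fewer than $2f$ indices $\tau$ satisfy $v_\tau\cdot u_i=0$. With Lemma~\ref{lem:cells}(ii), this shows that there are at most $\exp(O(\ell z\lambda))$ patterns if $z\geq1$. If $z=0$, there are at most $s^\ell$.

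Say that $(\tau,\alpha)\in[N]\times[s]^\ell$ hits a pattern if $v_\tau\cdot u_i\neq0$ for all $i$ and the set
\[
J=\{i:\chi(v_\tau\cdot u_i')\neq\alpha_i\}
\]
has exactly $j$ elements. The first condition holds for at least half of the indices $\tau$. So a uniformly random pair hits with probability at least $\delta=\frac12\binom\ell j(s-1)^js^{-\ell}$. Note for the case $z=0$ that $\delta s^\ell\leq(\ell s)^j$. By Lemma~\ref{lem:greedy}, a list of $O(T+(j+\ell z)\lambda)/\delta$ pairs hits each pattern at least $T$ times.

Replace each pair $(\tau,\alpha)$ by the following tests. The space $L'$ is an $[\ell,\ell-j]$ Reed--Solomon code over $\Fq$, and $M_i=\iota(\kappa_i)v_\tau^\top$, where $\kappa$ runs over the set given by Lemma~\ref{lem:cells}(i). Suppose that the pair hits the pattern of a system. Since $v_\tau\cdot u_i\neq0$, we have $F_i=0$ if and only if $\kappa_i=v_\tau\cdot u_i'$. Some $\kappa$ satisfies this equation for all $i\notin J$. It violates the equation for all $i\in J$, because the two sides lie in different cells. So $F_i\neq0$ exactly for $i\in J$. As $L'$ has minimum Hamming distance $j+1$, this test hits the system.

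Finally, each pair yields at most $3(q/s)^{\ell-j}$ tests, and $s>\ell$ gives
\[
\frac{3(q/s)^{\ell-j}}{\delta}=6\Big(\frac{s}{s-1}\Big)^j\frac{q^{\ell-j}}{\binom\ell j}\leq\frac{18}{\sigma}.\qedhere
\]
\end{proof}

The tests will cover the vectors in which certain submatrices have full rank. The other vectors are cheap to cover, because a well-placed ball contains far more of them than an average ball does. If $m\geq r+7k$, we call the $b-d+k$ rows that follow row $a$ the \emph{auxiliary rows} of a block.

\begin{lemma}\label{lem:degenerate}
Let $d\geq1$. Each of the following sets is covered by a code of size $O(1/\beta)$:
\begin{itemize}
\item[(i)] if $b<\eta$, the set of vectors in which some head has rank less than $d$;
\item[(ii)] if $m\geq r+7k$, the set of vectors with a block whose first $d$ rows and auxiliary rows, restricted to the first $b$ columns, together have rank less than $b$.
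\end{itemize}
\end{lemma}
\begin{proof}
In case (i) let $h=a$, and let $\Omega$ consist of the first $w=d$ rows. In case (ii) let $h=a+b-d+k$, and let $\Omega$ consist of the $w=b+k$ rows in the statement. Put $g=\min\{w,b\}$. Since $k\leq r$, we have $h\leq8r$ and $b\leq3r$.

Fix $i\in[\ell]$ and $0\leq g_0<g$. Consider the class of $h$-cores $X$ for which the rows $\Omega$ of $X_i$ have rank $g_0$. There are at most $\ell b\leq3\rho$ classes, and we treat each separately.

Every typical vector has a block whose rank lies in $[d,r]$. By symmetry there is a $t\in[d,r]$ such that block $i$ has rank $t$ in at least $V/(2\ell r)\geq V/(2\rho)$ typical vectors. Let $\pi$ be the probability that a uniformly random $h\times b$ matrix has rank $t$. Let $\pi'$ be the probability that $t$ plus the total rank of $\ell-1$ such matrices is admissible. By Lemma~\ref{lem:typical} and (F2),
\begin{equation}\label{eq:pi}
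\pi\pi'\geq\frac{\beta D_h}{2\rho},\qquad\pi\leq4q^{-(h-t)(b-t)}.
\end{equation}

We now define a random center $Z$, whose distribution depends only on the class, and put $E=X-Z$. All entries of $Z$ outside the rows $\Omega$ of block $i$ are independent and uniform. On those rows we start with a sum of $g-1-g_0$ independent matrices $uv^\top$, with $u\in\Fq^w$ and $v\in\Fq^b$ uniform. Subtracting one of them raises a rank $l$ to $l+1$ with probability $(1-q^{l-w})(1-q^{l-b})$. Hence, with probability at least $\gamma_q^{-2}>1/16$, the difference on $\Omega$ becomes a matrix $X'$ of rank $g-1$. Condition on such an $X'$.

In case (i) this completes the choice of $Z$. The rank of $E_i$ is $d-1$ plus the rank of a uniformly random $(h-d)\times(b-d+1)$ matrix. Since $b-t\geq k$, (F2) shows that it equals $t$ with probability at least
\[
\tfrac14q^{-(h-t-1)(b-t)}\geq\tfrac14q^{k-(h-t)(b-t)}.
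\]

In case (ii) put $y=b-1-t\geq0$, and add to the rows $\Omega$ of $Z_i$ an independent uniformly random matrix $Z'$ of rank $y$. By (F2) there are at most $4q^{y(w+b-y)}$ choices for $Z'$. Write $X'=PP'$ with inner dimension $b-1$. By (F1) there are at least $q^{2yt}$ idempotent matrices $\Pi$ of order $b-1$ and rank $y$. They give distinct choices $Z'=P\Pi P'$, each with $\rk(X'-Z')=t$. The other $h-w$ rows of $E_i$ lie in the row space of $X'-Z'$ with probability $q^{-(h-w)(b-t)}$. So $\rk(E_i)=t$ with probability at least
\[
\tfrac14q^{-y(w-t+1)-(h-w)(b-t)}=\tfrac14q^{k+1-(h-t)(b-t)}.
\]

Removing the conditioning, we get $\Pr[\rk(E_i)=t]\geq q^k\pi/256$ in both cases. Thus $E$ has admissible weight with probability at least $q^k\pi\pi'/256$. Choose independently a random $L$ and a uniformly random $L'$. By \eqref{eq:fit}, (F3) and~\eqref{eq:pi}, the packet $\mathcal P(Z,L,L')$ satisfies the hypotheses of Lemma~\ref{lem:lift} for $X$ with probability at least $\delta=2^{-13}q^k\beta D_h/\rho$.

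There are at most $q^{\ell hb}\leq q^{24\rho^2}$ cores. By Lemma~\ref{lem:greedy}, $O(\rho^2\ln q)/\delta$ packets cover all vectors with a core in the class. Summed over the classes, the number of codewords is $O(\rho^4q^{-k}\ln q)/\beta$. This is $O(1/\beta)$ because $q^k\geq\rho^{12}$.
\end{proof}

We can now give the main result. In contrast to~\eqref{eq:OLW}, which is~\cite[Theorem 9]{OLW}, it does not depend on the existence of an MSRD code. Some such hypothesis is needed for~\eqref{eq:OLW}: for $q=m=n=2$ and $\ell=\rho=1$ its right-hand side is $2$, while the true value is $3$~\cite[Table I]{GY09}.

\begin{theorem}[Uniform Covering Bound]\label{thm:main}
There is an absolute constant $C$ such that, for every prime power $q$, all positive integers $m,\eta,\ell$ and every integer $0<\rho<\mu\ell$,
\[
\Ksr(\Fqm^n,\rho)\leq C\min\Big\{\rho\ln(2\rho),\ \frac{\nu}{\nu-\lfloor\rho/\ell\rfloor}\,\ell\ln^2(2\rho)\Big\}\cdot\frac{q^{mn}}{\VolB(\rho)}.
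\]
\end{theorem}
\begin{proof}
Assume $\eta\leq m=\nu$. Once the first bound is known for $\ell\leq8\rho^2$, it follows for all $\ell$ by induction from Lemma~\ref{lem:KSV}. For $\ell>8\rho^2$ the second bound follows from the first. So let $\ell\leq8\rho^2$.

Let $\mathcal R$ be the whole space if $b=\eta$, and otherwise the set of vectors all of whose heads have rank $d$. The complement of $\mathcal R$ is empty or is covered by $O(1/\beta)$ codewords, by Lemma~\ref{lem:degenerate}(i). For each $\x\in\mathcal R$ fix $(b-d)$-dimensional subspaces $U_i\subset\Fq^b$ of the kernels of its heads. Let $Y_i$ be the restriction of the $i$-th tail to $U_i$. This assigns a $d$-system to $\x$.

\emph{From tests to packets.} Suppose that a test $(M,L')$ hits this system. Let $Z$ be the $a$-core with zero heads and tails $M_i$, and let $E$ be the $a$-core of $\x$ minus $Z$. Since $E_i$ vanishes on $\ker F_i$, we have $\Row(E)\subset\bigoplus_i(\ker F_i)^\perp$. The latter space has dimension $\ell d+\sum_i\rk(F_i)\leq\rho$. Enlarge it to a support $W$ by a fixed rule. Then $W$ depends only on the spaces $\ker F_i$.

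Inserting zeros in the head coordinates turns $L'$ into a subspace of $\Fq^{\ell a}$ of codimension $\rho$. If $b<\eta$, then $\sum_i\rk(F_i)=\bar\rho$, so $L'$ and $\bigoplus_i\im F_i\subset\Col(E)$ together span all vectors with zero head coordinates. In that case $\Col(E)$ also projects onto the head coordinates, because the heads have rank $d$. Hence $L'+\Col(E)=\Fq^{\ell a}$. Lemma~\ref{lem:lift} now gives:
\begin{equation}\label{eq:serve}
\text{if $L$ fits $W$, then $\mathcal P(Z,L,L')$ covers $\x$.}
\end{equation}

\emph{The first bound.} Apply Lemma~\ref{lem:select} with $z=d$ and $T=48k\rho$. Since $\bar\rho+\ell d=\rho$, the list has $O(\rho\lambda)/\sigma$ tests. Give each entry of the list its own independent random $L$, and take the resulting packets. Call a system \emph{missed} if no entry both hits it and has an $L$ that fits the corresponding $W$. If $m=a$, no system is missed. Otherwise, by~\eqref{eq:fit}, a system is missed with probability at most $q^{-T/4}=q^{-12k\rho}$. By~\eqref{eq:systems}, for some choice at most $1/\sigma$ systems are missed. For each of them add one packet, made from a test that hits it and a fitting $L$.

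By~\eqref{eq:serve}, these $O(\rho\lambda)/\sigma$ packets cover $\mathcal R$. By~\eqref{eq:sigma}, they contain $O(\rho\lambda)/\beta$ codewords. Thus $\Theta_\ell=O(\rho\lambda)$.

\emph{The second bound.} If $d=0$, then $\rho<\ell(2k+1)=O(\ell\lambda)$. If $m<r+7k$, then $\rho<\ell m\leq7k\ell m/(m-r)$. In these two cases the second bound follows from the first. So let $d\geq1$ and $m\geq r+7k$.

By Lemma~\ref{lem:degenerate}(ii), it suffices to cover those $\x\in\mathcal R$ that lie outside the set described there. Put $f=b-d+k\leq5k$. For such an $\x$, the auxiliary rows of block $i$ define an \emph{injective} map $G_i:U_i\to\Fq^f$. Call $(U_i,Y_i,G_i)_i$ the \emph{signature} of $\x$. It determines the $k$-system
\[
\big(G_i(U_i),\ Y_i\circ G_i^{-1}\big)_{i\in[\ell]}.
\]
This system lives in $\Fq^f$ rather than in $\Fq^b$, which is the source of the improvement.

For a test $(M,L')$ for $k$-systems, let $\phi_M$ be the isometry that, in each block $i$, subtracts $M_i$ times the auxiliary rows from the rows $d+1,\ldots,a$. It leaves the heads unchanged. The tail of $\phi_M(\x)$ restricts on $U_i$ to
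\[
Y_i-M_iG_i=(Y_i\circ G_i^{-1}-M_i)\circ G_i.
\]
So, if $(M,L')$ hits the $k$-system of $\x$, then $(0,L')$ hits the $d$-system $(U_i,Y_i-M_iG_i)_i$ of $\phi_M(\x)$. By~\eqref{eq:serve}, the set $\phi_M^{-1}(\mathcal P(0,L,L'))$ then covers $\x$ whenever $L$ fits a certain support. This support depends only on the signature and the test.

Apply Lemma~\ref{lem:select} with $z=k\leq r$ and $T=\lceil128k\rho/(m-a)\rceil$, and again give each entry an independent random $L$. By~\eqref{eq:systems} and $\ell k\leq\rho$, the number of signatures is at most
\[
S_d\,q^{20\ell k^2}\leq q^{32k\rho}/\sigma.
\]
By~\eqref{eq:fit}, each signature is missed with probability at most $q^{-(m-a)T/4}\leq q^{-32k\rho}$. As before, for some choice at most $1/\sigma$ further sets of size $D_a$ complete the covering. Since $\bar\rho+\ell k\leq4\ell k$ and $m-a\geq(m-r)/2$, inequality~\eqref{eq:sigma} gives
\[
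\Theta_\ell=O\Big(\frac{k\rho}{m-r}+\ell k\lambda\Big)=O\Big(\frac{m}{m-r}\,\ell\lambda^2\Big).\qedhere
\]
\end{proof}

\begin{corollary}
For every prime power $q$ and every integer $\rho\geq1$,
\[
\rho+1\leq\sup_{m,\eta,\ell:\ \mu\ell>\rho}\Theta_\ell\leq C\rho\ln(2\rho).
\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with Theorem~\ref{thm:lower} for $\eta=1$ and $\ell=\rho+1$.
\end{proof}

For the parameters of Theorem~\ref{thm:lower} we have $\nu/(\nu-r)\leq2$. The second bound is then $O(\ell\lambda^2)$, while the density tends to at least $\ell$ as $m\to\infty$. So the factor $\ell$ is needed for every field and every block length $\eta$.

We finally compare Theorem~\ref{thm:main} with the earlier constructions in the range $\rho<\ell$. Counting the vectors with $\rho$ blocks of rank one gives $V\geq\binom\ell\rho(q^{m+\eta-1}/2)^\rho$. Hence~\eqref{eq:OLW} corresponds to a density of at least $\binom\ell\rho(q^{\eta-1}/2)^\rho$. For $m=\eta$, the codes of~\cite[Theorem 2.1]{chen} and~\cite[Theorem 1]{liuchen} cover the space by differences with at most $\rho$ nonzero rows. There are at most $\binom{\ell m}{\rho}q^{m\rho}$ such differences, so these codes have density at least $(q^{m-1}/(2em))^\rho$. Theorem~\ref{thm:main} gives $O(\rho\log2\rho)$ in both situations.

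\section{Conclusions and Future Work}\label{sec:conclusion}
We determined the minimum cardinality of a sum-rank covering code with equal block sizes up to a factor $O(\rho\log2\rho)$, uniformly in all other parameters. When $\rho/(\ell\nu)$ is bounded away from $1$, the factor is also at most a constant times $\ell\log^22\rho$.

These bounds are nearly optimal in the worst case, but not for every choice of parameters. For example, the Stein--Lov\'asz bound is smaller by a logarithmic factor when $q,m,\eta$ are bounded and $\rho$ is proportional to $\ell$. The bound~\eqref{eq:OLW} can also be smaller when $\ell$ divides $\rho$ and the required MSRD code exists. Our constant $C$ is large and has not been optimized.

It remains open whether the largest density at radius $\rho$ has order $\rho$, order $\rho\log\rho$, or an order in between. It would also be of interest to reach the same densities with linear or explicit codes.

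\end{document}
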